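\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{{\cal E}}
\newcommand{\cJ}{{\cal J}}
\newcommand{\cR}{{\cal R}}
\newcommand{\bbG}{\mathbb{G}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbB}{\mathbb{B}}
\newcommand{\gr}{{\rm gr}}
\newcommand{\pr}[1]{{\bf P}\left\{#1\right\}}
\newcommand{\expect}[1]{{\bf E}\left\{#1\right\}}
\newcommand{\qed}{\hfill$\Box$\par\medskip}

\begin{document}

\title{Interpolation of Random Tangent Planes\\ without Self-Intersections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Draw $n$ independent uniform points in $[0,1]^d$, each carrying an independent, uniformly oriented $k$-plane. How many of these planes can be tangent, at their base points, to an embedded $k$-dimensional surface with curvature at most a fixed $\beta>0$ and no boundary in a fixed neighborhood of the cube? Neither the volume of the surface nor its number of components is restricted. If $d>2k$, all of them can. If $k<d\le 2k$, we prove that with high probability the maximum has exact order $n^{(d+1)/(d+k+1)}$. For plane curves this is $n^{3/4}$. For $d\le 2k$ we also find the exact order under H\"older smoothness $1<\alpha\le2$, with a bound $\beta$ that may vary with $n$ or vanish. For fixed $\beta>0$, this order is the threshold for identifying observations planted on such a surface, whereas the threshold for detecting their presence is $\sqrt n$.
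\end{abstract}

\section{Introduction}

In the contour integration experiments of Field, Hayes and Hess \cite{FHH}, an observer searches a display of randomly oriented segments for those tangent to a smooth curve. Many patterns met in vision, such as fingerprints, wood grain and other texture flows \cite{BZ}, consist of a great many curves. Their number and total length are unknown. What is known is that they bend slowly and do not cross. This paper determines how well those two properties alone set a pattern apart from clutter, in any dimension.

Let $1\le k<d$, let $\bbG(k,d)$ be the Grassmannian of $k$-dimensional subspaces of $\bbR^d$, and let $\mu$ be the uniform probability measure on $[0,1]^d\times\bbG(k,d)$. A surface $M$ {\it interpolates} $(z,w)$ if $z\in M$ and the tangent space $T_zM$ equals $w$. The data are $(Z_i,W_i)$, $i=1,\dots,n$, and a class of surfaces is given.
\begin{itemize}
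\item The {\it null hypothesis} is that the observations are independent with law $\mu$.
\item The {\it alternative hypothesis} is that, for an unknown set $S$ of $n_1$ indices, the observations indexed by $S$ are arbitrary fixed elements of $[0,1]^d\times\bbG(k,d)$ interpolated by an unknown surface of the class. The others are independent with law $\mu$.
\end{itemize}

The basic quantity is the largest number of observations that a surface of the class interpolates by chance. Arias-Castro, Donoho, Huo and Tovey \cite{ADHT} found it to be of order $n^{1/4}$ for plane curves of bounded length and curvature. Arias-Castro \cite{A} obtained the order $n^{k/(k+(d-k)(k+2))}$ for non-degenerate, one-to-one images of $[0,1]^k$ with two bounded derivatives. These results, like those for points without orientations in \cite{ADH,AEL}, rest on the metric entropy of the class, and through it on a bound for the volume of the surface. The upper bounds make no use of injectivity. Here we drop the bound on the volume, so that injectivity is the only obstacle to interpolating everything.

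\medskip

Let $\Omega=(-1,2)^d$. By a {\it surface} we mean an embedded $k$-dimensional $C^1$ submanifold $M$ of $\Omega$, without boundary, that is closed as a subset of $\Omega$. It need not be connected. (If boundaries were allowed in the cube, $n$ tiny discs would interpolate the data.) Write $d_M$ for the path distance in $M$ and $\angle$ for the largest canonical angle between two subspaces. For $1<\alpha\le2$ and $\beta\ge0$, put $\theta=\alpha-1$ and let $\cE=\cE(\alpha,\beta)$ be the class of surfaces such that
$$\angle(T_zM,T_{z'}M)\le\beta\, d_M(z,z')^{\theta}$$
whenever $z,z'$ lie in the same component of $M$. For $\alpha=2$ this is a bound on the curvature. The condition is intrinsic, so different sheets may come arbitrarily close to each other. Set
$$N_n(\cE)=\max_{M\in\cE}\ \#\{i: M \mbox{ interpolates } (Z_i,W_i)\}.$$

If $d>2k$, then almost surely $Z_i-Z_j\notin W_i+W_j$ for all $i\ne j$. The flats $Z_i+W_i$ are then disjoint, and $N_n(\cE)=n$. From now on we assume $k<d\le2k$. Let
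$$\rho=\frac{d+\theta}{d+(k+1)\theta},\qquad
\nu_n=\max\left\{n^{\frac1{k+1}},\ \beta^{\frac{kd}{d+(k+1)\theta}}\,n^{\rho}\right\}.$$

\begin{theorem}\label{th:ub}
Let $k<d\le2k$ and $1<\alpha\le2$. For some $B=B(k,d,\alpha)<\infty$, all $n\ge1$ and all $0\le\beta\le n^{\theta/d}$, we have under the null hypothesis\footnote{We bound $N_n(\cE)$ on both sides by Borel functions of the data, so these probabilities may be read as outer probabilities.}
$$\pr{N_n(\cE)>B\,\nu_n}\le e^{-\nu_n}.$$
\end{theorem}

\begin{theorem}\label{th:lb}
In the same setting, for some $A=A(k,d,\alpha)>0$,
$$\pr{N_n(\cE)<A\,\nu_n}\le \frac1{A\,\nu_n}.$$
\end{theorem}

Three cases deserve mention.
\begin{itemize}
\item For fixed $\beta>0$ the order is $n^\rho$. Under a curvature bound,
$$\rho=\frac{d+1}{d+k+1}.$$
This is $3/4$ for curves in the plane, $2/3$ for surfaces in $\bbR^3$, and $5/7$ for two-dimensional surfaces in $\bbR^4$.
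\item For $\beta=0$, the largest family of flats $Z_i+W_i$ that are pairwise disjoint in $\Omega$ has size of order $n^{1/(k+1)}$, whatever the value of $d$ in $\{k+1,\dots,2k\}$. When $d=k+1$ this is a variant of Ulam's problem on longest chains of random points, for which that order is familiar \cite{H,BW,BB}. In higher codimension, disjoint flats are not stacked in any order.
\item For $\alpha=2$, interpolating a positive fraction of the data requires curvature of order $n^{1/d}$, that of spheres whose radius is the typical spacing between the points.
\end{itemize}

The exponent $\rho$ also marks the limit at which the pattern can be separated from the clutter by any method. Define
$$\cR_n=\inf_{\hat S}\ \sup\ \expect{\#(\hat S\,\triangle\, S)},$$
where $\hat S$ ranges over all estimators of $S$ and the supremum is over all alternatives with $\#S=n_1$. The empty estimator makes $n_1$ errors.

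\begin{theorem}\label{th:rec}
Fix $k<d\le2k$, $1<\alpha\le2$ and $\beta>0$, and let $1\le n_1\le n/2$. There are constants $0<c<C<\infty$ such that, for $n$ large,
$$c\,\min(n_1,n^\rho)\le\cR_n\le C\,\min(n_1,n^\rho).$$
Moreover, $\cR_n/n_1\to1$ if $n_1/n^\rho\to0$.
\end{theorem}

Testing needs far fewer planted observations. Call {\it risk} of a test the sum of its probability of type I error and its largest probability of type II error.

\begin{theorem}\label{th:det}
Fix $k<d\le2k$, $1<\alpha\le2$ and $\beta>0$. The infimum of the risk over all tests tends to $0$ if $n_1/\sqrt n\to\infty$, and to $1$ if $n_1/\sqrt n\to0$.
\end{theorem}

Since $\rho>1/2$, there is always a range $\sqrt n\ll n_1\ll n^\rho$ in which the pattern can be detected but, in the worst case, its elements cannot be identified.

\medskip

The main difficulty lies in Theorem \ref{th:ub} when $d-k\ge2$. Two sheets that pass very close to each other can avoid meeting only if their tangent planes nearly lie in a common hyperplane. That hyperplane may depend on the pair, so there is no evident family of configurations to cover with a net. We count crossings instead. A determinant inequality of Gressman \cite{G}, combined with a change of variables in the style of Poincar\'e's formula \cite{San}, shows that any large set of tangent elements contains many crossing pairs. A continuous form of the argument of Kleitman and Winston \cite{KW} (see also \cite{Sam}) turns this into a bound for random samples, with no logarithmic loss. We do not treat $\alpha>2$, the existence of a limit for $N_n(\cE)/\nu_n$, or the efficient computation of the estimator behind Theorem \ref{th:rec}.

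Section \ref{sec:cross} states the two results on crossings, and Sections \ref{sec:pcross} and \ref{sec:pfree} prove them. Theorems \ref{th:ub}--\ref{th:det} are proved in Sections \ref{sec:ub}--\ref{sec:det}. The Appendix contains the proofs of two lemmas.

\section{A Problem about Crossing Discs}\label{sec:cross}

We first study a problem in which surfaces are replaced by flat discs.

Put $q=d-k$, so that $1\le q\le k$. We write $|\cdot|$ for Lebesgue measure, $\|\cdot\|$ for the Euclidean and operator norms, and $\bbB(x,r)$ for closed balls in $\bbR^k$. For a $q\times k$ matrix $P$, let $\sigma(P)$ be the least of its $q$ singular values and $J(P)=\sqrt{\det PP^T}$ their product. The letters $c,C$ denote positive constants that may change from line to line. They depend on $k,d$ only, except that they may also depend on $\alpha$ from Section \ref{sec:ub} on, and on $\beta$ in Sections \ref{sec:rec} and \ref{sec:det}.

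A {\it jet} is an element $\xi=(x,y,P)$ of
$$\cJ=[0,1]^k\times[0,1]^q\times[-1,1]^{q\times k}.$$
It stands for the point $z=(x,y)$ together with the subspace $\gr(P)=\{(v,Pv):v\in\bbR^k\}$. It defines the affine map $a_\xi(u)=y+P(u-x)$.

Let $0<h\le1$ and $\eps>0$. Two jets $\xi=(x,y,P)$ and $\xi'=(x',y',P')$ are said to {\it $(h,\eps)$-cross} if
\begin{itemize}
\item $a_\xi(u)=a_{\xi'}(u)$ for some $u\in\bbB(x,h)\cap\bbB(x',h)$, and
\item $\sigma(P-P')\ge4\eps$.
\end{itemize}
This is a closed, symmetric relation. A family of jets is {\it $(h,\eps)$-free} if no two of its members $(h,\eps)$-cross.

\begin{theorem}\label{th:cross}
Let $k<d\le 2k$. There are $c,C>0$, depending only on $k,d$, such that every Borel set $E\subset\cJ$ with $|E|\ge C\eps^k$ satisfies
$$\left|\{(\xi,\xi')\in E^2:\ \xi,\xi'\ (h,\eps)\mbox{-cross}\}\right|\ \ge\ c\,h^d\,|E|^{2+1/k}.$$
\end{theorem}

\begin{theorem}\label{th:free}
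Let $k<d\le 2k$. Let $\xi_1,\dots,\xi_n$ be independent random elements of a space containing $\cJ$, with $\pr{\xi_i\in E}\le b|E|$ for all Borel $E\subset\cJ$. Let $N$ be the largest size of an $(h,\eps)$-free subfamily of those $\xi_i$ that fall in $\cJ$. Then, for some $C=C(k,d)$,
$$\log\expect{e^N}\le C\left(bn\,\eps^k+(bn)^{\frac1{k+1}}\,h^{-\frac{dk}{k+1}}\right).$$
\end{theorem}

\noindent{\bf Remark.} The jets for which the last row of $P$ has norm at most $\eps$ form a free set, of measure of order $\eps^k$ when $\eps\le1$. So the condition on $|E|$ in Theorem \ref{th:cross} is sharp up to the constant. The construction in Section \ref{sec:lb} takes place in such a set.

\section{Proof of Theorem \ref{th:cross}}\label{sec:pcross}

We use the following result of Gressman \cite[Section 1.2, Example 2]{G}: there is $C=C(k)$ such that every Borel set $F$ of real $k\times k$ matrices satisfies
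\begin{equation}\label{eq:G}
|F|\le C\Big(\sup_{P,P'\in F}|\det(P-P')|\Big)^k .
\end{equation}
We need it in a probabilistic form, for rectangular matrices.

\begin{lemma}\label{lem:small}
There is $c_*=c_*(k)>0$ such that, if $P,P'$ are independent random $q\times k$ matrices with a common density bounded by $1/m$, then
$$\pr{J(P-P')\ge c_*\,m^{1/k}}\ge c_*.$$
\end{lemma}
The deduction of Lemma \ref{lem:small} from (\ref{eq:G}) is in Appendix \ref{app:small}.

Let $\bbB=\bbB(0,h)$. We slide each jet of $E$ along its own disc, by setting, for $z\in\bbR^d$,
$$f(z,P)=\frac1{|\bbB|}\int_{\bbB}{\bf 1}_E\big(z-(v,Pv),P\big)\,dv,\qquad m(z)=\int f(z,P)\,dP .$$
Then $0\le f\le1$ and $\int m=|E|$. Also, $m$ vanishes outside a cube of volume $V=(1+2\sqrt k)^d$. We bound from both sides the integral
$$I=\iiint f(z,P)f(z,P')\,J(P-P')\,{\bf 1}\{\sigma(P-P')\ge4\eps\}\,dP\,dP'\,dz.$$

\medskip\noindent{\it Lower bound.}
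Let $m_0=|E|/(2V)$, so that $\int_{\{m\ge m_0\}}m\ge|E|/2$. Fix $z$ with $m(z)\ge m_0$. For $P,P'$ with entries in $[-1,1]$ we have $\|P-P'\|\le2k$, hence
$$\sigma(P-P')\ge J(P-P')/(2k)^{q-1}.$$
If $|E|\ge C\eps^k$ with $C$ large, it follows that $J(P-P')\ge c_*m(z)^{1/k}$ implies $\sigma(P-P')\ge4\eps$. Apply Lemma \ref{lem:small} to the density $f(z,\cdot)/m(z)$, which is at most $1/m(z)$. It shows that the integral over $(P,P')$ is at least $c_*^2\,m(z)^{2+1/k}$. Therefore
\begin{equation}\label{eq:Ilow}
I\ge c_*^2\,m_0^{1+1/k}\,|E|/2= c\,|E|^{2+1/k}.
\end{equation}

\medskip\noindent{\it Upper bound.}
Fix $P,P'$ with $\sigma(P-P')\ge4\eps$, and define $T:\bbR^{2k}\to\bbR^d$ by $T(v,v')=(v-v',Pv-P'v')$. After a translation in $z$,
$$\int f(z,P)f(z,P')\,dz=\frac1{|\bbB|^2}\int{\bf 1}_E(z,P)\iint_{\bbB^2}{\bf 1}_E\big(z+T(v,v'),P'\big)\,dv\,dv'\,dz.$$
In the variables $s=v-v'$ and $v$, we have $T=(s,\,P's+(P-P')v)$. The image of Lebesgue measure on $\bbB$ under $v\mapsto(P-P')v$ has density at most $(2h)^{k-q}/J(P-P')$, as one sees from the singular value decomposition. Integrating in $v$ for each fixed $s$, we get the same bound for the density of the image under $T$ of Lebesgue measure on $\bbB^2$.

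That image is carried by $T(\bbB^2)$. If $z'=z+T(v,v')$ with $v,v'\in\bbB$, then $z+(v,Pv)=z'+(v',P'v')$, so that $(z,P)$ and $(z',P')$ cross. As $(2h)^{k-q}/|\bbB|^2=Ch^{-d}$, we obtain
\begin{multline*}
J(P-P')\int f(z,P)f(z,P')\,dz\\
\le Ch^{-d}\,\big|\{(z,z'): (z,P),(z',P')\mbox{ lie in $E$ and cross}\}\big|.
\end{multline*}
Integrating over $(P,P')$, we find that $I$ is at most $Ch^{-d}$ times the measure of the set of crossing pairs in $E^2$. Together with (\ref{eq:Ilow}), this proves the theorem. \qed

\section{Proof of Theorem \ref{th:free}}\label{sec:pfree}

For a Borel set $E\subset\cJ$, let $F_j(E)\subset E^j$ be the set of free $j$-tuples. With $\lambda=ebn$, define
$$\Xi(E)=1+\sum_{j\ge1}\frac{\lambda^j}{j!}\,|F_j(E)|.$$
We bound $e^N$ by the sum of $e^{\#I}$ over all index sets $I$ that give a free family in $\cJ$. Taking expectations,
$$\expect{e^N}\le1+\sum_{j\ge1}\binom nj(eb)^j|F_j(\cJ)|\le\Xi(\cJ).$$

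With the constants of Theorem \ref{th:cross}, put $t_0=C\eps^k$, $\gamma=ch^d/2$ and $\Delta(t)=\gamma t^{1+1/k}$. Let
$$g(t)=\frac{\log(1+\lambda\Delta(t))}{\Delta(t)},\qquad G(t)=\lambda t_0+\int_0^tg(s)\,ds .$$
The function $g$ is positive and decreasing.

\begin{lemma}\label{lem:part}
For every Borel set $E\subset\cJ$, $\ \Xi(E)\le e^{G(|E|)}$.
\end{lemma}
{\it Proof of Lemma \ref{lem:part}.}
We show by induction on $i\ge0$ that the bound holds when $|E|\le t_0+i\Delta(t_0)$. For $i=0$, use $\Xi(E)\le e^{\lambda|E|}$.

For the induction step, let $t=|E|>t_0$ and $\Delta=\Delta(t)$. Denote by $E_\xi$ the set of jets in $E$ that cross $\xi$, and let $D_0=\{\xi\in E:|E_\xi|\ge\Delta\}$. By Theorem \ref{th:cross},
$$2t\Delta\le\int_E|E_\xi|\,d\xi\le t\Delta+t|D_0|.$$
So $D_0$ has a Borel subset $D$ of measure exactly $\Delta$. A free tuple in $E$ either avoids $D$, or has an entry $\xi\in D$ and all its other entries in $E\setminus E_\xi$. Hence
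$$\Xi(E)\le\Xi(E\setminus D)+\lambda\int_D\Xi(E\setminus E_\xi)\,d\xi .$$
The sets $E\setminus D$ and $E\setminus E_\xi$ have measure at most $t-\Delta\le t-\Delta(t_0)$, so the induction hypothesis applies to them. It gives
$$\Xi(E)\le(1+\lambda\Delta)\,e^{G(t-\Delta)}=e^{G(t-\Delta)+\Delta\, g(t)}\le e^{G(t)},$$
the last step because $g$ is decreasing. \qed

Finally, by a change of scale,
$$\int_0^\infty g=\lambda\,(\lambda\gamma)^{-\frac k{k+1}}\int_0^\infty\frac{\log(1+s^{1+1/k})}{s^{1+1/k}}\,ds,$$
and the last integral converges. Thus $\log\Xi(\cJ)\le\lambda t_0+C\lambda^{1/(k+1)}\gamma^{-k/(k+1)}$, which is the stated bound. \qed

\section{Proof of Theorem \ref{th:ub}}\label{sec:ub}

We show that a crossing cannot be undone by bending the two discs. We start with a standard description of the sheets of a surface as graphs, proved in Appendix \ref{app:graph}.

\begin{lemma}\label{lem:graph}
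There are $c_0,C_0>0$, depending only on $k,d$, with the following property. Suppose $M\in\cE$ interpolates $(x,y,P)\in\cJ$, and $r>0$ satisfies $r\le c_0$ and $\beta r^\theta\le c_0$. Then $M$ contains the graph of a $C^1$ function $g$, defined on the open ball of center $x$ and radius $r$, with $g(x)=y$ and $\|Dg-P\|\le C_0\beta r^\theta$.
\end{lemma}

Distances in $\cJ$ are taken in the supnorm of the coordinates. The margin in the next lemma will be used in Section \ref{sec:det}.

\begin{lemma}\label{lem:nocross}
There are $c_1,c_2\in(0,1]$, depending only on $k,d,\alpha$, with the following property. Let $h,\eps\in(0,1]$ satisfy $\beta h^\theta\le\eps$, and let $M\in\cE$. Then the set of jets within distance $c_2\eps h$ of a jet interpolated by $M$ is $(c_1h,\eps)$-free.
\end{lemma}
{\it Proof of Lemma \ref{lem:nocross}.}
Let $r=c_1h$. Let $\xi=(x,y,P)$ be within $c_2\eps h$ of an interpolated jet $\xi_0=(x_0,y_0,P_0)$. For $c_1$ small, Lemma \ref{lem:graph} applies to $\xi_0$ with radius $3r$ and gives $\|Dg-P_0\|\le\eps/2$. Consequently $\|g-a_{\xi_0}\|\le3\eps r/2$. If $c_2$ is small compared to $c_1$, the domain of $g$ contains $\bbB(x,2r)$, and on that ball
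$$\|g-a_\xi\|\le2\eps r,\qquad\|Dg-P\|\le\eps .$$

Let $\xi'$ and $g'$ be another such jet and function, and suppose that $\xi$ and $\xi'$ $(r,\eps)$-cross, with $a_\xi(u)=a_{\xi'}(u)$. Put $R=P-P'$. On $\bbB(u,r)$,
$$g(v)-g'(v)=R(v-u)+e(v),$$
where $e$ is continuous and $\|e\|\le4\eps r$. Since $\sigma(R)\ge4\eps$, the matrix $R$ has a right inverse $R^+$ of norm at most $1/(4\eps)$. The map $v\mapsto u-R^+e(v)$ therefore sends $\bbB(u,r)$ into itself. By Brouwer's theorem it has a fixed point $v$, and there $g(v)=g'(v)$.

Both graphs lie in the embedded manifold $M$ and have its dimension, so they have the same tangent space at their common point. Thus $Dg(v)=Dg'(v)$ and $\|R\|\le2\eps$. This contradicts $\sigma(R)\ge4\eps$. \qed

We now choose the scales
$$\eps=(\nu_n/n)^{1/k}=\max\left\{n^{-\frac1{k+1}},\ (\beta^dn^{-\theta})^{\frac1{d+(k+1)\theta}}\right\},\qquad h=(n\eps^{k+1})^{-1/d}.$$
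For $\beta\le n^{\theta/d}$ both lie in $(0,1]$, and substitution gives
\begin{equation}\label{eq:scales}
n\eps^k=\frac1{\eps h^d}=n^{\frac1{k+1}}h^{-\frac{dk}{k+1}}=\nu_n,\qquad \beta h^\theta\le\eps,\mbox{ with equality if }h<1 .
\end{equation}

Every $w\in\bbG(k,d)$ is the graph, over some $k$ of the $d$ coordinates, of a matrix with entries in $[-1,1]$. To see this, select a largest $k\times k$ minor of a basis of $w$ and apply Cramer's rule. Thus $[0,1]^d\times\bbG(k,d)$ is covered by $\binom dk$ copies of $\cJ$, which we call {\it charts}. In each chart $\mu$ has a continuous positive density, which by compactness is bounded above and away from zero. As $\cE$ is invariant under permutations of the coordinates, Lemma \ref{lem:nocross} holds in each chart.

Call a set of indices {\it admissible} if, in every chart, the corresponding observations that fall in that chart are $(c_1h,\eps)$-free. Let $N_n^*$ be the largest size of an admissible set. By Lemma \ref{lem:nocross}, $N_n(\cE)\le N_n^*$. In turn, $N_n^*$ is at most the sum over the charts of the variables $N$ of Theorem \ref{th:free}. That theorem, (\ref{eq:scales}) and the convexity of the exponential give
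$$\expect{\exp\left(N_n^*\Big/\textstyle\binom dk\right)}\le e^{C\nu_n}.$$
Theorem \ref{th:ub} follows by Markov's inequality. For later use, Jensen's inequality gives
\begin{equation}\label{eq:mean}
\expect{N_n^*}\le C\nu_n .
\end{equation}
\qed

\section{Proof of Theorem \ref{th:lb}}\label{sec:lb}

\begin{lemma}\label{lem:cells}
For $n\ge1$ and $0\le\beta\le n^{\theta/d}$, there are at least $c\,\nu_n$ disjoint Borel subsets of $[0,1]^d\times\bbG(k,d)$, called cells, with the following properties. Each cell has $\mu$-measure at least $c/n$. Any family consisting of at most one element from each cell is interpolated by some $M\in\cE$ contained in $\{z_d>0\}$.
\end{lemma}
{\it Proof of Lemma \ref{lem:cells}.}
We place each selected jet on its own, nearly horizontal, hypersurface. Keep $h,\eps$ as in (\ref{eq:scales}). Write $z=(x,\bar y,t)\in\bbR^k\times\bbR^{q-1}\times\bbR$, where $\bar y$ is absent if $q=1$, and let $p$ denote the last row of $P$. Put
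$$K=8k+5,\qquad\eta=c_3\,\eps,\qquad s=\eta h,\qquad L=\lfloor1/h\rfloor,$$
where $c_3\le1/(2K)$ is a small constant.

Divide $[0,1]^{d-1}$ into $L^{d-1}$ cubes $I_m$ of side $1/L\in[h,2h]$, and let $I_m'$ be the concentric cube of half that side. If $L\ge2$, take smooth functions $\psi_m:\bbR^{d-1}\to[0,1]$, equal to $1$ near $I_m'$, supported in the interior of $I_m$, and with $\|D^i\psi_m\|\le Ch^{-i}$ for $i=1,2$. If $L=1$, take $\psi_1\equiv1$. For $1\le j\le1/(2Ks)$, let $t_j=jKs$ and define the cell
$$R_{m,j}=\{\xi\in\cJ:\ (x,\bar y)\in I_m',\ \ t_j\le t\le t_j+s,\ \ p\in[-\eta,\eta]^k\}.$$
By (\ref{eq:scales}), the number of cells is at least $c/(\eps h^d)=c\,\nu_n$, and each has measure at least $c\,h^d\eps^{k+1}=c/n$.

Select at most one jet in each cell. Give the selected jets $\xi$ distinct numbers $\tau_\xi\in[0,s]$. For each $j$ define, for $x\in(-1,2)^k$ and $\bar y\in\bbR^{q-1}$,
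$$\phi_j(x,\bar y)=t_j+\sum_m\ \sum_{\xi\in R_{m,j}\ {\rm selected}}\psi_m(x,\bar y)\,\big[t_\xi-\tau_\xi-t_j+p_\xi(x-x_\xi)\big].$$
For a selected $\xi\in R_{m,j}$, let $\bar a_\xi$ consist of the first $q-1$ coordinates of $a_\xi$, and set
$$g_\xi(x)=\big(\bar a_\xi(x),\ \phi_j(x,\bar a_\xi(x))+\tau_\xi\big).$$
Near $x_\xi$ we have $g_\xi=a_\xi$, so the graph of $g_\xi$ interpolates $\xi$. Let $M$ be the union of these graphs, intersected with $\Omega$.

The graph of $g_\xi$ lies in the hypersurface $\{t=\phi_j(x,\bar y)+\tau_\xi\}$. Two such hypersurfaces with the same $j$ are disjoint because the $\tau_\xi$ are distinct. In each non-zero term of $\phi_j$ we have $\|x-x_\xi\|_\infty\le4h$, so that
$$|\phi_j+\tau_\xi-t_j|\le(4k+2)s<Ks/2.$$
Hence hypersurfaces with different $j$ are disjoint too, and all lie in $\{t>0\}$. Thus $M$ is a finite disjoint union of surfaces, and so is a surface.

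It remains to check smoothness. If $L=1$, each $g_\xi$ is affine. If $L\ge2$, then $h<1$ and $\eps=\beta h^\theta$. In that case $\|D\phi_j\|\le C\eta$ and $\|D^2\phi_j\|\le C\eta/h$, with $C$ independent of $c_3$. Therefore
$$\|Dg_\xi(x)-Dg_\xi(x')\|\le C\eta\min\{1,\|x-x'\|/h\}\le Cc_3\,\beta\,\|x-x'\|^\theta .$$
Now $\sin\angle(\gr(P),\gr(P'))\le\|P-P'\|$, and the path distance between two points of a graph is at least $\|x-x'\|$. So $M\in\cE$ when $c_3$ is small. \qed

Let $X$ be the number of cells that contain an observation. By Lemma \ref{lem:cells}, $N_n(\cE)\ge X$ and $\expect{X}\ge4A\nu_n$ for some $A=A(k,d,\alpha)>0$. Two cells of measures $u,u'$ are both empty with probability $(1-u-u')^n\le(1-u)^n(1-u')^n$. The occupation indicators are thus negatively correlated, and the variance of $X$ is at most its mean. Chebyshev's inequality gives $\pr{X<\expect X/2}\le4/\expect X$, and the theorem follows. \qed

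\noindent{\bf Remark.} Take $d=2$, $\alpha=2$, $\beta>0$ fixed and $n$ large. The curves constructed above are horizontal outside the strip $0\le x\le1$. Outside $\Omega$ they can be fanned out slowly, then joined by large half-circles, alternately on the left and on the right. The order $n^{3/4}$ is therefore attained by a single simple curve with curvature at most $\beta$.

\section{Proof of Theorem \ref{th:rec}}\label{sec:rec}

Since $\beta>0$ is fixed, $\nu_n$ is a constant multiple of $n^\rho$ for $n$ large.

\medskip\noindent{\it Upper bound.}
Let $\hat S$ be a largest admissible set in the sense of Section \ref{sec:ub}, with ties broken lexicographically. The set $S$ is admissible by Lemma \ref{lem:nocross}. Hence $\#\hat S\ge\#S$, which gives
$$\#(\hat S\,\triangle\, S)\le2\,\#(\hat S\setminus S).$$
The set $\hat S\setminus S$ is admissible and consists of clutter, so by (\ref{eq:mean}) its expected size is at most $Cn^\rho$. Together with $\cR_n\le n_1$, this proves the upper bound.

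\medskip\noindent{\it Lower bound.}
We bound the Bayes risk for a suitable prior. Apply Lemma \ref{lem:cells} with a large integer $n'\le n$ in place of $n$. It provides $\ell\ge c(n')^\rho$ cells, of which we keep $\min(n_1,\ell)$. In each kept cell $R$, independently, plant one observation with law $\mu(\cdot\,|R)$. If $n_1>\ell$, plant the remaining $n_1-\ell$ on the flat $\bbR^k\times\{0\}$. This flat is disjoint from the surface given by the lemma, and their union within $\Omega$ belongs to $\cE$. Add $n-n_1$ independent observations with law $\mu$, and permute all $n$ uniformly at random.

Suppose a kept cell $R$ contains $j$ observations. The density of $\mu(\cdot\,|R)$ with respect to $\mu$ is constant on $R$. So, given the data, each of the $j$ observations is the planted one with probability $1/j$. If $j\ge2$, any estimator misclassifies each of them with conditional probability at least $1/j$, and so makes at least one error in $R$ on average. The event $j\ge2$ occurs as soon as $R$ receives some clutter. As $n-n_1\ge n/2$, we get
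$$\cR_n\ge\min(n_1,\ell)\,\big(1-e^{-cn/n'}\big).$$
The choice $n'=n$ gives the lower bound. If $n_1/n^\rho\to0$, we can choose $n'\to\infty$ with $n'/n\to0$ and $\ell\ge n_1$, which gives $\cR_n/n_1\to1$. \qed

\section{Proof of Theorem \ref{th:det}}\label{sec:det}

\noindent{\it The case $n_1/\sqrt n\to\infty$.}
Fix a small $\eps\in(0,1]$, and $h\in(0,1]$ with $\beta h^\theta\le\eps$, both independent of $n$. Partition $[0,1]^d\times\bbG(k,d)$ into finitely many Borel pieces. We require that each piece be assigned to a chart that contains it, and have diameter at most $c_2\eps h$ there.

For $M\in\cE$, let $U$ be the union of the pieces that contain an element interpolated by $M$. By Lemma \ref{lem:nocross}, those assigned to a given chart form a $(c_1h,\eps)$-free set. By Theorem \ref{th:cross} this set has measure less than $C\eps^k$. So we can choose $\eps$ such that $\mu(U)\le1/2$ for every $M\in\cE$.

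Let $N(\cdot)$ count the observations in a set, and let
$$T=\sum_{{\rm pieces}\ D}|N(D)-n\mu(D)|.$$
Under the null hypothesis, $\expect T\le C\sqrt n$. Under an alternative with surface $M$, we have $T\ge N(U)-n\mu(U)$. The right side has mean $n_1(1-\mu(U))\ge n_1/2$ and variance at most $n$. The test that rejects when $T>n_1/4$ therefore has risk tending to $0$.

\medskip\noindent{\it The case $n_1/\sqrt n\to0$.}
We use the second moment method \cite{IS}, with observations planted on the leaves of a random foliation. The density estimate below follows the idea of local nondeterminism \cite{Ber}.

Write $z=(x,\bar y,t)$ as in Section \ref{sec:lb}. Fix $H$ with $1<H<d/k$ and put $\kappa=kH/d<1$. Let $\Psi:\bbR^d\to\bbR^k$ be smooth, compactly supported in $(-1,2)^d$, with $\Psi(z)=x$ near $[0,1]^d$. Let the vectors $U_{j,m}$ be independent and uniform in $[-1,1]^k$, and define
$$\Gamma(z)=\delta\sum_{j\ge0}2^{-j(1+H)}\sum_{m\in\bbZ^d}\langle U_{j,m},\Psi(2^jz-m)\rangle ,$$
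where $\delta>0$ is a small constant. Since $H>1$, the function $\Gamma$ is $C^2$, and its first and second derivatives are at most $C\delta$. In particular, we may assume $|\partial_t\Gamma|\le1/2$. For a matrix $Q\in[-1,1]^{(q-1)\times k}$, define the row vector
$$p(z,Q)=-\frac{\partial_x\Gamma(z)+\partial_{\bar y}\Gamma(z)\,Q}{1+\partial_t\Gamma(z)}.$$
Its norm and its Lipschitz constant in $z$ are at most $C\delta$.

Draw $Z_i=(X_i,\bar Y_i,T_i)$ uniformly in $[0,1]^d$ and $Q_i$ uniformly in $[-1,1]^{(q-1)\times k}$, independently of each other and of $\Gamma$. Let $\xi_i$ be the jet at $Z_i$ whose matrix consists of $Q_i$ followed by the row $p_i=p(Z_i,Q_i)$. The sequence $(\xi_i)$ is exchangeable. The set
$$M_i=\{z\in\Omega:\ t+\Gamma(z)=T_i+\Gamma(Z_i),\ \ \bar y=\bar Y_i+Q_i(x-X_i)\}$$
is a regular level set, hence a surface. Its tangent space at $z$ is the graph of the matrix with rows $Q_i$ and $p(z,Q_i)$. It therefore interpolates $\xi_i$, and it belongs to $\cE$ if $\delta$ is small enough. We fix such a $\delta$. The numbers $T_i+\Gamma(Z_i)$ are almost surely distinct, so the $M_i$ are disjoint and $M_1\cup\dots\cup M_{n_1}\in\cE$.

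\begin{lemma}\label{lem:dens}
For every $\ell\ge1$, the vector $(\xi_1,\dots,\xi_\ell)$ has a density $\pi_\ell$ with respect to $\mu^{\otimes\ell}$, and $\int\pi_\ell^2\,d\mu^{\otimes\ell}\le C^\ell(\ell!)^\kappa$.
\end{lemma}
{\it Proof of Lemma \ref{lem:dens}.}
Condition on $(Z_i,Q_i)_{i\le\ell}$. Let $r_1=1$ and $r_i=\min_{i'<i}\|Z_i-Z_{i'}\|_\infty$ for $i\ge2$. Let $j_i$ be the least integer with $2^{1-j_i}\le r_i$, so that $2^{-j_i}>r_i/4$. Let $m_i\in\bbZ^d$ satisfy $2^{j_i}Z_i-m_i\in[0,1)^d$.

The function $\Psi(2^{j_i}z-m_i)$ equals $2^{j_i}x$ plus a constant near $Z_i$, and it vanishes near $Z_1,\dots,Z_{i-1}$. In particular the pairs $(j_i,m_i)$ are distinct. Write $V_i=U_{j_i,m_i}$, and condition also on all the other coefficients of $\Gamma$. Then
$$p_i=b_i-\frac{\delta\,2^{-j_iH}}{1+\partial_t\Gamma(Z_i)}\,V_i,$$
where $b_i$ and $\partial_t\Gamma(Z_i)$ are functions of $V_1,\dots,V_{i-1}$ alone. Given $V_1,\dots,V_{i-1}$, which determine $p_1,\dots,p_{i-1}$, the vector $p_i$ thus has density at most $Cr_i^{-kH}$. Since the density of $\mu$ on $\cJ$ is bounded below, $\pi_\ell$ exists and is at most $C^\ell\prod_ir_i^{-kH}$. Consequently
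$$\int\pi_\ell^2\,d\mu^{\otimes\ell}=\expect{\pi_\ell(\xi_1,\dots,\xi_\ell)}\le C^\ell\,\expect{\prod_{i\le\ell}r_i^{-kH}}.$$
Given $Z_1,\dots,Z_{i-1}$, the event $r_i\le r$ has probability at most $i(2r)^d$. As $kH<d$, the conditional mean of $r_i^{-kH}$ is at most $Ci^\kappa$. Multiplying these bounds proves the lemma. \qed

Place $\xi_1,\dots,\xi_{n_1}$ at a uniformly chosen set $S$ of $n_1$ indices, and clutter at the others. This is a mixture of alternatives. Let $\Lambda$ be its likelihood ratio with respect to the null hypothesis, and let $S'$ be an independent copy of $S$. We expand $\Lambda^2$ as an average over $(S,S')$ and integrate out the observations not indexed by $S\cap S'$. By exchangeability, under the null hypothesis,
$$\expect{\Lambda^2}\le1+\sum_{\ell\ge1}\pr{\#(S\cap S')=\ell}\int\pi_\ell^2\,d\mu^{\otimes\ell}.$$
The probability in the sum is at most $\binom{n_1}{\ell}(n_1/n)^\ell\le(n_1^2/n)^\ell/\ell!$. By Lemma \ref{lem:dens},
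$$\expect{\Lambda^2}\le1+\sum_{\ell\ge1}(Cn_1^2/n)^\ell\to1 .$$
Every test has risk at least $1-\frac12\sqrt{\expect{\Lambda^2}-1}$, which completes the proof. \qed

\appendix

\section{Proof of Lemma \ref{lem:small}}\label{app:small}

Suppose first that $q=k$. We exploit the fact that polynomials of bounded degree form a finite-dimensional space, much as in \cite[Lemma 1]{G}. Let $\chi(P)\in\bbR^D$ list the monomials of degree at most $k$ in the entries of $P$. Then $\det(P-P')$ is a bilinear function of $\chi(P)$ and $\chi(P')$.

Let $\omega$ be the law of $P$, let $L=8D$, and draw $P_1,\dots,P_L,P_1',\dots,P_L'$ independently from $\omega$. Define the closed set
$$F=\Big\{P:\ \chi(P)=\sum_{i=1}^Lu_i\,\chi(P_i)\mbox{ for some }u\in[-1,1]^L\Big\},$$
and define $F'$ in the same way from the $P_i'$.

Among any $L+1$ vectors of $\bbR^D$, at most $D$ fail to be a combination of the others with coefficients in $[-1,1]$. Indeed, select among them a basis of their span with maximal volume, and apply Cramer's rule. By exchangeability,
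$$\expect{1-\omega(F)}\le D/(L+1)\le1/8,$$
and the same holds for $F'$. By Markov's inequality, with probability at least $1/2$ we have $\omega(F\cap F')\ge1/2$, and hence $|F\cap F'|\ge m/2$. On that event, (\ref{eq:G}) and bilinearity give
$$c\,m^{1/k}\le\sup_{P,P'\in F\cap F'}|\det(P-P')|\le\sum_{i,j=1}^L|\det(P_i-P_j')|.$$
Each of the $L^2$ terms has the law of $|\det(P-P')|$. By the union bound,
$$\pr{|\det(P-P')|\ge c\,m^{1/k}/L^2}\ge1/(2L^2).$$

If $q<k$, append to each of $P$ and $P'$ another $k-q$ independent rows, uniform in $[0,1]^k$. The resulting square matrices $\tilde P,\tilde P'$ still have density at most $1/m$. The appended rows of $\tilde P-\tilde P'$ have length at most $\sqrt k$, so
$$|\det(\tilde P-\tilde P')|\le k^{(k-q)/2}J(P-P').$$
The result follows from the square case. \qed

\section{Proof of Lemma \ref{lem:graph}}\label{app:graph}

The map $P\mapsto\gr(P)$ is a diffeomorphism onto an open subset of $\bbG(k,d)$. By compactness, there are $\gamma>0$ and $K\ge1$, depending only on $k,d$, such that the following holds for all $P\in[-1,1]^{q\times k}$. Any subspace within angle $\gamma$ of $\gr(P)$ is of the form $\gr(P')$, with
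$$\|P'-P\|\le K\angle(\gr(P),\gr(P')),\qquad\sqrt{1+\|P'\|^2}\le K/2 .$$
Take $c_0=\min(\gamma,1/2)/K$. Let $z=(x,y)$ and $U=\{z'\in M:d_M(z,z')<Kr\}$, an open subset of $M$. On $U$ the tangent spaces are within angle $K\beta r^\theta\le\gamma$ of $\gr(P)$. So the projection from $U$ to $\bbR^k$ is a local $C^1$ diffeomorphism, and it shrinks lengths by a factor of at most $K/2$.

Consider a segment of length less than $r$ starting at $x$. It lifts to a unique path in $U$ starting at $z$. Indeed, a lift defined on a half-open initial part of the segment has length at most $Kr/2\le1/4$, so it converges to a point of $\Omega$. That point lies in $M$, because $M$ is closed in $\Omega$. It is within path distance $Kr/2$ of $z$, so it lies in $U$ and the lift can be continued.

Each lifted path is covered by finitely many open sets on which the projection is a diffeomorphism, so its endpoint depends continuously on the segment. We obtain a continuous, hence $C^1$, section $v\mapsto(v,g(v))$ of the projection over the open ball of center $x$ and radius $r$. It takes its values in $U$, so $\|Dg-P\|\le K^2\beta r^\theta$. \qed

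\begin{thebibliography}{99}

\bibitem{A} E. Arias-Castro. Interpolation of random hyperplanes. arXiv:math/0609340, 2006.

\bibitem{ADH} E. Arias-Castro, D. L. Donoho and X. Huo. Adaptive multiscale detection of filamentary structures in a background of uniform random points. {\it Ann. Statist.} 34:326--349, 2006.

\bibitem{ADHT} E. Arias-Castro, D. L. Donoho, X. Huo and C. A. Tovey. Connect the dots: how many random points can a regular curve pass through? {\it Adv. in Appl. Probab.} 37:571--603, 2005.

\bibitem{AEL} E. Arias-Castro, B. Efros and O. Levi. Networks of polynomial pieces with application to the analysis of point clouds and images. {\it J. Approx. Theory} 162:94--130, 2010.

\bibitem{BZ} O. Ben-Shahar and S. W. Zucker. On the perceptual organization of texture and shading flows: from a geometrical model to coherence computation. In {\it Proc. IEEE Conf. Computer Vision and Pattern Recognition}, 2001.

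\bibitem{Ber} S. M. Berman. Local nondeterminism and local times of Gaussian processes. {\it Indiana Univ. Math. J.} 23:69--94, 1973.

\bibitem{BB} B. Bollob\'as and G. Brightwell. Box-spaces and random partial orders. {\it Trans. Amer. Math. Soc.} 324:59--72, 1991.

\bibitem{BW} B. Bollob\'as and P. Winkler. The longest chain among random points in Euclidean space. {\it Proc. Amer. Math. Soc.} 103:347--353, 1988.

\bibitem{FHH} D. J. Field, A. Hayes and R. F. Hess. Contour integration by the human visual system: evidence for a local ``association field''. {\it Vision Research} 33:173--193, 1993.

\bibitem{G} P. T. Gressman. Geometric averaging operators and nonconcentration inequalities. {\it Anal. PDE} 15:85--122, 2022. Numbering as in arXiv:1906.04599.

\bibitem{H} J. M. Hammersley. A few seedlings of research. In {\it Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, vol. 1, 345--394, 1972.

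\bibitem{IS} Yu. I. Ingster and I. A. Suslina. {\it Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.

\bibitem{KW} D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. {\it Discrete Math.} 41:167--172, 1982.

\bibitem{Sam} W. Samotij. Counting independent sets in graphs. {\it European J. Combin.} 48:5--18, 2015.

\bibitem{San} L. A. Santal\'o. {\it Integral Geometry and Geometric Probability}. Addison-Wesley, 1976.

\end{thebibliography}

\end{document}
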